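# Two Rounds Almost Never Suffice for Loop-Free Updates of Uniform Random Routing Trees, but Constantly Many Do

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strongly loop-free update between two routing trees can take linearly many rounds, and Foerster recently proved that recognizing the two-round instances is NP-complete. We ask how many rounds a typical instance takes. Two independent uniform random trees on $n$ routers have depth of order $\sqrt n$. We show that, with probability tending to one, they admit no two-round schedule but do admit a schedule with a constant number of rounds. The same constant works for any two tree shapes of maximum in-degree $n^{o(1)}$ on which the routers are placed independently and uniformly at random. This includes random pairs of paths, for which three rounds almost never suffice. Our constant is very large, and its best value remains open.

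## 1 Introduction

Consider a network that must move from one routing tree to another with the same destination. Every router switches its next hop once. Switches are issued in rounds and take effect in arbitrary order within a round. A schedule is *strongly loop-free* if no forwarding cycle can arise at any moment. Let $\mathrm{OPT}$ be the least number of rounds in such a schedule.

The worst case is bad. Some pairs of paths need $\Omega(n)$ rounds, and deciding $\mathrm{OPT}\le3$ for paths is NP-complete [7, 9]. For trees, Foerster [6] showed that deciding $\mathrm{OPT}\le2$ is NP-complete, even if a three-round schedule comes with the input. His theorem raises two questions about typical inputs. How often do two rounds suffice? And how exceptional is it to have a schedule of bounded length at all?

The standard method updates routers in order of their depth in the new tree [8]. It uses on the order of $\sqrt n$ rounds on almost all pairs of trees. We show that the optimum for almost all pairs does not grow with $n$.

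A *shape* is a rooted tree with $n$ non-root vertices. In a *random placement* on two shapes, the destination occupies both roots, and the $n$ routers are assigned to the other vertices by two independent uniform bijections. *With high probability* (w.h.p.) means with probability tending to one as $n\to\infty$.

**Theorem 1.1.** *There is an absolute constant $C$ such that the following hold w.h.p.*

*(a) A random placement on any two shapes of maximum in-degree $n^{o(1)}$ has $\mathrm{OPT}\le C$. A randomized polynomial-time algorithm finds such a schedule.*

*(b) Two independent uniform random routing trees have $3\le\mathrm{OPT}\le C$.*

*(c) A random placement on two paths ending at the destination has $4\le\mathrm{OPT}\le C$.*

Under the degree assumption, no choice of shapes alone forces a long schedule: the two trees must also be correlated. Parts (b) and (c) show that almost every input to either of the two NP-complete problems above is a no-instance. We are not aware of earlier average-case theorems for this problem.

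Section 2 fixes the model. Section 3 proves the upper bound and Section 4 the lower bounds. Section 5 draws an algorithmic consequence and discusses related work.

## 2 Model and Two Basic Facts

**Forwarding states.** We follow the notation of [6]. The destination is $d$, and $U$ is the set of the $n$ other routers. The old and new successor functions $f_0,f_1$ both define spanning trees directed toward $d$. Their union $G$ is a multigraph whose edges are marked old or new. All cycles are directed and simple.

In the state $F(Z)$, the routers of $Z\subseteq U$ use their new edges and the others use their old edges. A set $W\subseteq U$ is *closed* in a graph if every edge starting in $W$ ends in $W\cup\{d\}$. A cycle that meets a closed set lies inside it.

**Asynchronous rounds.** A round leading from $Z$ to $Z'\supseteq Z$ is *safe* if $F(Y)$ is acyclic whenever $Z\subseteq Y\subseteq Z'$. A strongly loop-free schedule leads from $\varnothing$ to $U$ by safe rounds. Read backwards, a safe sequence of rounds is safe for the instance with old and new exchanged, a symmetry also used in [9].

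**Lemma 2.1 (Union criterion [6]).** *A round from $Z$ to $Z'$ is safe exactly when $F(Z)\cup F(Z')$ is acyclic.*

*Proof.* The union contains all intermediate states. A cycle of the union needs one edge from each of its routers, so some intermediate state contains it. ∎

**Random instances.** The non-root vertices of a shape are its *positions*, numbered $1,\dots,n$. A random placement amounts to a uniform perfect matching between old and new positions. Each matched pair is a router, and its two positions are *partners*. Let $\Delta=n^{o(1)}$, with $\Delta\ge2$, bound the in-degrees of both shapes.

Two independent uniform routing trees are a random placement on two random shapes. By the Prüfer code, their in-degrees are at most $\log n$ w.h.p. Part (a) therefore implies the upper bounds in (b) and (c).

Fix an integer $L=L(n)\to\infty$ growing so slowly that $(L\Delta)^{L^2}=n^{o(1)}$.

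**Lemma 2.2 (Short cycles).** *The expected number of pairs of distinct intersecting cycles of length at most $L^2$ in $G$ is $o(1)$.*

*Proof.* Such pairs have $n^{o(1)}$ isomorphism types. Fix a type with $v$ vertices, $e_0$ old edges and $e_1$ new edges. Then $e_0+e_1\ge v+1$. The edges of kind $i$ must form a forest, which has at most $n^{v-e_i}\Delta^{e_i}$ embeddings in its shape. Two given embeddings are matched with probability $(1+o(1))n^{-v}$. The expected number of copies is thus at most $n^{-1+o(1)}$. ∎

## 3 Constantly Many Rounds Suffice

### 3.1 Proof Overview

**Updating around a fixed set.** Suppose that a set of routers already delivers to $d$, and that most old paths enter it within a bounded number of steps. While this set stays fixed, we can update the remaining routers quickly. We first treat the few distant routers and then proceed by decreasing distance.

**Changing the fixed set.** The fixed routers must eventually update too. We therefore pass the role along four sets: half of the old tree, an *old anchor*, a *new anchor*, and half of the new tree. The anchors are disjoint trees toward $d$ that mix old and new edges.

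**Finding the anchors.** Each router has two outgoing edges. This leaves enough choice for two disjoint anchors of linear size. We attach their last layers from routers held in reserve, so that these layers are spread randomly along the paths that they must intercept.

### 3.2 From Two Anchors to a Safe Schedule

Fix a positive integer $H$. For $W\subseteq U$, let $\delta_W(v)$ be the number of old edges from $v$ to $W\cup\{d\}$. Call $W$ a *cover* if the cycles of $G$ inside $\{v:\delta_W(v)>H\}$ are pairwise vertex-disjoint. Supersets of covers are covers.

**Lemma 3.1 (Transition).** *Let $F(Z)$ and $F(Z')$ be acyclic. Let $W$ be a cover that is closed in $F(Z)$ and satisfies $Z'\cap W=Z$. Then $H+2$ safe rounds lead from $Z$ to $Z'$.*

*Proof.* Routers outside $W$ use old edges in $F(Z)$. Hence each set $W_j=\{v:\delta_W(v)\le j\}$ is closed and acyclic in $F(Z)$. No loop can meet $W_j$ while its routers remain untouched.

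The first two rounds update the routers of $Z'$ in $X=U\setminus W_H$. A possible loop is a cycle of $F(Z)\cup F(Z')$ inside $X$. It is contained in neither state. It therefore uses the old edge of some $u\in Z'\setminus Z$ and the new edge of another $v\in Z'\setminus Z$. Updating $u$ in the first round and $v$ in the second prevents this cycle. The cycles are disjoint, so these choices are compatible. All other routers of $Z'\cap X$ go in the first round.

Next, for $j=H,\dots,1$, use one round for the routers of $Z'$ with $\delta_W=j$. A loop in this round avoids $W_{j-1}$, so it uses no old edge of a router at distance $j$. Routers at larger distance already behave as in $F(Z')$. The loop would thus lie in $F(Z')$, which is acyclic. ∎

**Anchors.** Fix a set $N_0$ closed in the old tree and a set $N_1$ closed in the new tree. An *old anchor* consists of disjoint sets $B,K,J\subseteq U$ and a chosen outgoing edge for each router of the *base* $B$, subject to four conditions:

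1. The chosen edges form a tree on $B\cup\{d\}$ toward $d$. Routers of $B\cap N_0$ choose their old edges.
2. $f_1(K)\subseteq B$.
3. $f_1(J)\subseteq K\cap N_0$ and $J\cap N_0=\varnothing$.
4. Both $B\cup K$ and $N_0\cup J$ are covers.

A *new anchor* is defined by exchanging old and new throughout, including in the definition of a cover.

**Lemma 3.2.** *If there are an old anchor and a new anchor with no common router, then $\mathrm{OPT}\le4H+12$.*

*Proof.* A state *agrees* with the old anchor if $B$ uses its chosen edges and $K\cup J$ uses new edges. The anchor is then closed and acyclic. We claim that every acyclic state $F(Z^*)$ that agrees with it can be reached in $2H+6$ rounds. Let $B^+$ consist of the routers of $B$ that chose their new edges, and use the following schedule.

| Step | Routers updated | Fixed closed set | Rounds |
|---|---|---|---|
| 1 | $J$ | $N_0$ | $1$ |
| 2 | $B^+$ | $N_0\cup J$ | $H+2$ |
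| 3 | $K$ | $B$ | $1$ |
| 4 | the rest of $Z^*$ | $B\cup K\cup J$ | $H+2$ |

In steps 1 and 3, every added edge ends in the fixed closed set and so lies on no loop. The state after step 2 is acyclic, because each of its new edges ends in $N_0$ or $B$, and both sets are closed and acyclic in that state. Steps 2 and 4 are therefore instances of Lemma 3.1. This proves the claim.

Now let $F(Z^*)$ agree with both anchors and use old edges elsewhere. It is acyclic: a loop can meet neither anchor, and it cannot consist of old edges alone. By the claim, we reach this state from the old tree. By symmetry, we also reach it from the new tree. Reverse the second sequence and append it to the first. ∎

### 3.3 Construction of the Two Bases

**Halves and seeds.** Number each shape in depth-first preorder, visiting children in increasing order of subtree size. Every initial segment of positions is closed. Let $N_0$ consist of the routers with old position at most $n/2$. The *seed* $D_0$ consists of those with old position at most $n^{1/3}$. Define $N_1$ and $D_1$ from the new positions. The seeds intersect with probability at most $n^{-1/3}$.

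Only $O(\Delta\log n)$ edges of a shape lead from its second half to its first. Indeed, let $p$ be the last position of the first half. Such an edge ends at $p$ or at an ancestor of $p$ that still has an unvisited child. At such an ancestor, the child toward $p$ carries at most half of the subtree. There are hence $O(\log n)$ such ancestors.

**Reserves and coins.** Choose four disjoint *reserves* $R_1,\dots,R_4\subseteq U\setminus(D_0\cup D_1)$ of size $r=\lfloor n/400\rfloor$, uniformly at random. Routers outside the seeds and reserves are *free*. Give every router an independent fair coin. A free router is *usable* if

- it lies in $N_1\setminus N_0$, or
- it lies outside $N_0\cup N_1$ and its coin shows heads.

Let $B$ consist of $D_0$ and all usable routers that reach $D_0$ in $G$ through usable routers. Routers of $D_0$ choose their old edges. The others choose the first edge of a shortest such path. Condition 1 holds.

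The new anchor is built symmetrically, using tails in place of heads and $R_3,R_4$ in place of $R_1,R_2$. No router is usable for both anchors. From now on we discuss only the old one.

**Lemma 3.3 (Growth).** *There is an absolute constant $0<c\le10^{-3}$ such that w.h.p.*

*(i) at least $cn$ routers $u\in R_1$ have $f_1(u)\in B$;*

*(ii) at least $cn$ routers $u\in R_2$ have $f_1(u)\in R_1$ and $f_1(f_1(u))\in B$.*

*Proof.* We prove (ii) by running $t=\lceil\log n\rceil$ successive trials on the same instance.

*Exposure.* To expose the router at a position, we reveal its partner, its reserve (if any) and its coin. Both of its positions then count as exposed. All trials together will expose at most $n^{0.9}$ routers. Conditional on the past, each partner is uniform among the unexposed positions, and a non-seed router lies in each reserve with probability $1/400+o(1)$.

The *route* of a position consists of the position and its next four ancestors, as far as they exist. A position is *clean* if its route

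- avoids the root and the seed positions of its shape,
- lies within one half of the shape, and
- avoids the routes of all previously exposed positions of that shape.

Each vertex lies on at most $5\Delta^4$ routes. Thus only $O(\Delta^4n^{0.9})=o(n)$ positions are unclean, and every revealed partner is clean with conditional probability $1-o(1)$.

*Starting a trial.* Sample a uniform new position $q$. If it is clean and in the first half, expose the routers at $q$ and at its next two ancestors. We require clean partners, and we require these three routers to be in $R_2$, in $R_1$ and usable, respectively. The trial fails at the first violation. All requirements hold with probability at least an absolute positive constant. The third router then becomes *active*.

*One step.* Remove a router from the active set. Follow its old path for up to four edges, exposing the routers reached and stopping at the first unusable one. From each usable router of $N_1$ so reached, follow the new path in the same way for up to four edges. The usable routers reached on these new paths become active.

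If a new edge reaches $D_0$, the trial ends in *success*. If any other revealed partner is unclean, abort the step and discard its offspring. In that case, also discard the active router, if any, whose old route contains this partner. There is at most one, since the old routes of active routers are disjoint. These rules ensure that every path we follow consists of unexposed positions.

*Drift.* The old paths that we follow stay outside $N_0$. Up to $o(1)$, each router on them is usable with probability $0.99\cdot\frac34=0.7425$. It is usable and in $N_1$ with probability $0.495$. The new paths stay in $N_1$, and each router on them is usable with probability $0.495$. A step exposes at most $20$ routers, so it meets an unclean partner with probability $o(1)$. For large $n$, its expected number of offspring is therefore

$$
\Bigl(0.495\sum_{i=0}^{3}0.7425^{\,i}\Bigr)\Bigl(\sum_{j=1}^{4}0.495^{\,j}\Bigr)-o(1)>1.2 .
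$$

The number $a$ of active routers changes by an amount in $[-2,15]$, with conditional mean at least $0.2$. For $\theta=1/2000$, the process $e^{-\theta a}$ is a supermartingale. The trial thus runs out of active routers with probability at most $e^{-\theta}$.

*Reaching the seed.* Each trial exposes at most one router of $D_0$. In every step, the first old edge reaches a usable router of $N_1$ with a clean new position with probability at least $0.49$. The new edge of that router ends in $D_0$ with probability at least $n^{-2/3}/2$. Stop the trial after $n^{0.8}$ steps, which respects the exposure budget. It lasts this long without success with probability $o(1)$.

Consequently, for some absolute $0<c\le10^{-3}$, each trial succeeds with conditional probability at least $4c$. A success shows that the router at $q$ has property (ii). W.h.p., at least $2ct$ of the sampled positions have this property. If fewer than $cn$ routers of an instance had it, then $t$ independent uniform samples would give this outcome with probability $o(1)$. This proves (ii).

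For (i), start each trial with two routers instead of three. ∎

### 3.4 Attaching the Reserved Routers

For the rest of this section, condition on the seeds being disjoint. This preserves all high-probability statements.

Reveal the old and new position sets of each reserve, and the matching and coins outside the reserves. This determines $B$ and both counts in Lemma 3.3. The matchings inside the reserves remain uniform and independent.

**The set $K$.** A new position of $R_1$ is *eligible* if its parent is occupied by a router of $B$. Its *weight* is its number of children occupied by $R_2$. W.h.p. there are between $cn$ and $r$ eligible positions, with total weight at least $cn$. Let $K$ consist of the routers at the $\lfloor cn\rfloor$ heaviest ones, breaking ties by new position. Their total weight is at least $c^2n$.

**The set $J$.** Now reveal the matching inside $R_1$. W.h.p., a fraction $1/2+o(1)$ of the old positions of $R_1$ lie in the first half. The old positions of $K$ are sampled from those of $R_1$ without replacement, so the weight of $K\cap N_0$ has variance at most $\Delta n$. By Chebyshev's inequality, this weight is at least $c^2n/3$ w.h.p.

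Put $\kappa=c^2/4$. Among the routers $u\in R_2$ with $f_1(u)\in K\cap N_0$, let $\widehat J$ consist of the $\lceil\kappa n\rceil$ with smallest new positions. Set $J=\widehat J\setminus N_0$. Conditions 2 and 3 hold.

If either selection is impossible, take instead the required number of routers of that reserve with smallest new positions. This happens with probability $o(1)$, and it ensures that $K$ and $\widehat J$ are always defined.

**Lemma 3.4 (Remaining randomness).** *Let $\Gamma$ be $K$ or $\widehat J$, let $P$ be its set of old positions, and put $\alpha=6/\kappa$.*

*(i) The set $P$ is a uniform subset of the non-seed old positions, of a fixed size at least $\kappa n$.*

*(ii) Conditional on $P$, any $t\ge1$ prescribed pairs of positions are all matched with probability at most $(\alpha/n)^t$.*

*Proof.* Let $R$ be the reserve containing $\Gamma$, and condition on its two position sets. The new positions of $\Gamma$ were selected without inspecting the matching inside $R$. Whatever happens outside $R$, the set $P$ is therefore a uniform subset of the old positions of $R$. By symmetry, those positions form a uniform subset of the non-seed old positions. This gives (i).

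It also shows that conditioning on $P$ does not affect the matching outside $R$. That matching is uniform subject to disjoint seeds, an event of probability at least $1/2$. Given $P$ and everything outside $R$, the matchings inside $\Gamma$ and inside $R\setminus\Gamma$ are uniform and independent.

All three parts have size at least $\kappa n$. A uniform matching of size $m$ contains $s$ prescribed pairs with probability at most $(m-s)!/m!\le(e/m)^s$. The probability in (ii) is thus at most $2(e/(\kappa n))^t\le(\alpha/n)^t$. ∎

### 3.5 Few Cycles Remain Far from the Anchors

Choose the absolute constant $H$ so that $(1-\kappa)^H/\kappa\le1/(4\alpha^2)$.

**Lemma 3.5.** *For $\Gamma\in\{K,\widehat J\}$, the set $W=D_0\cup\Gamma$ is a cover w.h.p.*

*Proof.* Let $X=\{v:\delta_W(v)>H\}$. A *run* is an old path inside $X$, possibly a single router. We identify runs by their old positions, so $P$ determines the set of runs.

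*Counting runs.* If a run of $\ell$ edges starts at $p$, then the first $\ell+H+1$ vertices on the old path from $p$ avoid the root, the seed and $P$. By Lemma 3.4(i), this has probability at most $(1-\kappa)^{\ell+H}$. The expected number of runs is hence at most $n/(4\alpha^2)$.

Call a run *long* if it has at least $L$ edges. By Markov's inequality, w.h.p. there are $o(n)$ long runs. Exchanging one element of $P$ changes the number of other runs by at most $2L(L+H)\Delta^{L+H}=n^{o(1)}$. By Azuma's inequality for sampling without replacement, that number is within $o(n)$ of its mean w.h.p. We may thus fix a set $P$ with at most $n/(2\alpha^2)$ runs, of which $o(n)$ are long.

*Counting cycles.* A cycle in $X$ with $t\ge1$ new edges is specified by a sequence of $t$ disjoint runs. The required new edges form $s\le t$ disjoint paths on $t+s$ routers, because the new tree has no cycle. The new position of the first router of a path determines those of the others. By Lemma 3.4(ii), all required edges exist with probability at most

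$$
n^s(\alpha/n)^{t+s}\le(\alpha^2/n)^t .
$$

The expected number of these cycles is at most $2^{-t}$. The expected number that contain a long run is $o(1)\cdot2^{-t}$, since we may list a long run first.

Sum over $t$. W.h.p., every cycle in $X$ has at most $L$ new edges and no long run, and hence has length at most $L^2$. By Lemma 2.2, w.h.p. no two such cycles intersect. ∎

Since $B\cup K\supseteq D_0\cup K$ and $N_0\cup J\supseteq D_0\cup\widehat J$, condition 4 follows. Both anchors thus exist w.h.p., and they are disjoint by construction. Lemma 3.2 gives a schedule of $C=4H+12$ rounds. The construction needs only sampling, sorting and graph searches. This proves Theorem 1.1(a).

## 4 Lower Bounds

### 4.1 Proof Overview

Consider two independent uniform trees. A two-round schedule with first round $S$ yields two acyclic graphs,

$$
G_1=F(\varnothing)\cup F(S),\qquad G_2=F(S)\cup F(U).
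$$

Both contain the middle state $F(S)$. If $A_0$ is closed in $G_1$ and $A_1$ is closed in $G_2$, then

$$
\boxed{\text{every router of }A_0\cap A_1\text{ reaches }d\text{ through }A_0\cap A_1.}
$$

We will confine each $A_i$ to about a third of the positions of its tree. A path in the intersection then has two ways to continue, and each remains inside with probability at most about $1/3$. Such paths die out.

It remains to force a router far from $d$ into the intersection. For this we use the long ancestral paths of uniform trees. The schedule may be tailored to any one scale, so we examine several scales and find two consecutive ones at which the sets $A_i$ look almost the same.

### 4.2 Blocks and Stems

Order the children of each vertex uniformly at random, and number the positions in preorder. Given the two ordered shapes, the matching is uniform. Let $h(p)$ denote the depth of position $p$, with $h(0)=0$ at the root.

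Each shape is a Poisson(1) Galton–Watson tree conditioned on having $n+1$ vertices. We use the following theorem [1, 10]: the process $(h(\lfloor nt\rfloor)/\sqrt n)_{0\le t\le1}$ converges in distribution, in the uniform norm, to $2\mathbf e$, where $\mathbf e$ is the standard Brownian excursion.

At *resolution* $k$, a power of two, divide the positions into the *blocks*

$$
I_j=\{p:(j-1)/k<p/n\le j/k\},\qquad 1\le j\le k .
$$

For a constant $w$, call $I_j$ *raised* if $j>w$ and

$$
\min_{I_j}h>\min_{I_{j-w}\cup\dots\cup I_{j-1}}h+2\sqrt{n/k}.
$$

**Lemma 4.1.** *There is an absolute constant $w$ with the following property. Let $\eta>0$, and fix finitely many resolutions, all sufficiently large in terms of $\eta$. For large $n$, with probability at least $1-\eta$, at least $0.9k$ blocks are raised at each of these resolutions $k$.*

*Proof.* For a Brownian motion $\beta$, the probability of $\min_{[w,w+1]}\beta>\min_{[0,w]}\beta+1$ tends to one with $w$. Fix $w$ making it at least $0.99$.

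Divide $[0,1]$ into $k$ equal intervals. For $j>w$, consider the event that the minimum of $\beta$ on the $j$th interval exceeds its minimum on the preceding $w$ intervals by more than $k^{-1/2}$. By scaling, each event has probability at least $0.99$. Events whose indices differ by more than $w$ are independent. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely at least $0.98k$ of them occur for every large power of two $k$. For large $k$, at least $0.9k$ of the occurring events involve only increments within $[0.02,0.98]$.

On that interval, the law of the increments of $\mathbf e$ is absolutely continuous with respect to that of $\beta$. The last conclusion thus holds almost surely for $\mathbf e$. With probability greater than $1-\eta$, it holds for all resolutions above a threshold depending on $\eta$. For finitely many resolutions, the strict inequalities persist under small uniform perturbations. The limit theorem gives the claim. ∎

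**Stems.** Let $I_j$ be raised, and let $\mu$ be its minimum depth. In preorder, the ancestor of a position at a given smaller depth is the last earlier vertex of that depth. All positions of $I_j$ therefore share their ancestors at depths below $\mu$. The deepest $\lceil\sqrt{n/k}\rceil$ of these ancestors form the *stem* of $I_j$.

A stem vertex is deeper than the shallowest position of the preceding $w$ blocks. All positions between the stem vertex and $I_j$ are its descendants, so it comes after that shallowest position. It hence lies in those $w$ blocks. Thus *each position lies on at most $w$ stems of a given resolution*.

### 4.3 Two Properties of the Random Matching

Fix a small $\gamma>0$ and a large power of two $M$ such that

$$
\frac{\ln2}{M}+\gamma\ln\frac e\gamma\le\frac1{100w^2}.
$$

Let $m=\lceil2/\gamma\rceil$. Given $\eta>0$, use the resolutions $k_j=k_0M^j$ for $0\le j\le m$. Here $k_0\ge32$ is a power of two, large enough for Lemma 4.1 and for $\sum_j e^{-k_j/(50w^2)}\le\eta$. These parameters do not depend on $n$. Fix two shapes that satisfy the conclusion of Lemma 4.1 and have in-degrees at most $\log n$.

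For $j\ge1$, a family of blocks at resolution $k_j$ is *simple* if

- it has at least $k_j/3$ members, and
- it arises by subdividing a family of blocks at resolution $k_{j-1}$ and deleting at most $\gamma k_j$ of the resulting blocks.

**Lemma 4.2 (Stems meet).** *With probability at least $1-\eta$, the following holds for every simple old family and every simple new family of the same resolution. Some router lies on both a stem of the old family and a stem of the new family.*

*Proof.* At resolution $k$, each shape has at most $2^{k/M}(e/\gamma)^{\gamma k}\le e^{k/(100w^2)}$ simple families. Each family has at least $k/3-k/10>k/5$ raised blocks. Their stems contain at least $\sqrt{kn}/(5w)$ positions.

A uniform matching has no pair between given sets of sizes $a$ and $b$ with probability at most $e^{-ab/n}$. Here this is at most $e^{-k/(25w^2)}$. A union bound over pairs of families gives $e^{-k/(50w^2)}$. Now sum over the resolutions. ∎

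A *junction* is a router that lies on an old stem and a new stem, at any of our resolutions. A *region* is specified by $\lceil k_m/3\rceil$ old blocks and $\lceil k_m/3\rceil$ new blocks at resolution $k_m$. It consists of the routers whose two positions both lie in the specified blocks.

**Lemma 4.3 (Paths die out).** *W.h.p., no junction has a path to $d$ in $G$ whose routers other than $d$ all lie in one region.*

*Proof.* There are at most $4^{k_m}=O(1)$ ways to specify a region, so fix one. Each shape has $O(\sqrt n)$ stem positions. There are thus $O(n)$ possible position pairs for a junction, each matched with probability $1/n$.

Call a position *shallow* if its depth is at most $L$. There are $n^{o(1)}$ shallow positions, so w.h.p. no junction has one. Condition on a given pair of non-shallow stem positions being matched. It suffices to show that this junction has a simple path as in the statement with probability $o(1)$.

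Fix a word in $\{\text{old},\text{new}\}^L$ and follow it from the junction. Stop on reaching $d$ or revisiting a router. Each other step reaches an unexposed position, whose partner is uniform among the unexposed positions of the other shape. This partner lies in the specified blocks with probability at most $0.4$. The word therefore visits $L$ further distinct routers of the region with probability at most $0.4^L$.

If the walk reaches $d$, its final stretch within one tree starts at a shallow position. That position is one of the revealed partners, so this event has probability at most $n^{-1+o(1)}$. Summing over the $2^L$ words gives $0.8^L+o(1)=o(1)$. ∎

### 4.4 From Two Safe Rounds to a Contradiction

Assume the conclusions of Lemmas 4.2 and 4.3, and suppose that a safe two-round schedule exists. By Lemma 2.1, the graphs $G_1$ and $G_2$ are acyclic.

**Choosing closed sets.** Order $U$ so that every edge of $G_1$ leads to an earlier router or to $d$. Every prefix is closed in $G_1$, and each additional router meets at most one additional old block at resolution $k_m$. Some prefix $A_0$ therefore meets exactly $\lceil k_m/3\rceil$ of these blocks. Choose $A_1$ in the same way from $G_2$ and the new blocks. Then $A_0\cap A_1$ lies in a region.

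**Choosing a resolution.** Let $a_{i,j}$ be the fraction of blocks of tree $i$ that $A_i$ meets at resolution $k_j$. It is non-increasing in $j$ and lies in $[1/3,1]$. Since $m\ge2/\gamma$, some $j\ge1$ satisfies

$$
(a_{0,j-1}-a_{0,j})+(a_{1,j-1}-a_{1,j})\le\gamma .
$$

At this resolution, the blocks met by $A_0$ and those met by $A_1$ form simple families.

**Finding a junction.** The set $A_i$ is closed in tree $i$, so it contains the stem of every raised block that it meets. By Lemma 4.2, $A_0\cap A_1$ contains a junction. The path from this junction to $d$ in $F(S)$ stays in $A_0\cap A_1$, contradicting Lemma 4.3.

Including the randomness of the shapes, two rounds suffice with probability at most $3\eta+o(1)$. As $\eta$ was arbitrary, Theorem 1.1(b) follows.

### 4.5 Three Rounds Almost Never Suffice for Paths

For two paths, let $x(v)$ and $y(v)$ be the old and new distances from $v$ to $d$. We use the forward and backward edges of [9]. If $x(f_1(v))>x(v)$, then the new edge of $v$ closes a cycle with the old path, so $v$ is barred from the first round. Symmetrically, if $y(f_0(v))>y(v)$, then $v$ is barred from the last round.

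Consider a cycle made of an old path with $i$ edges and a new path with $j$ edges. Call it *forced* if the tails of its old edges are barred from the first round and the tails of its new edges are barred from the last. In every three-round schedule, all its edges are available during round 2. A forced cycle therefore excludes three rounds.

Fix $\ell$, and let $Y$ count the forced cycles with $1\le i,j\le\ell$. Suppose that the old path starts at position $an$ and the new path at position $bn$. Their endpoints are matched as required with probability $(1+o(1))n^{-2}$. Given this, w.h.p. the cycle is simple and its routers' $i+j$ other successors are distinct routers off the cycle. The relevant positions of these successors are asymptotically independent and uniform. The cycle is thus forced with probability $(1-a)^i(1-b)^j+o(1)$. Integrating over $a$ and $b$ gives

$$
\mathbb E Y\to\lambda=\Bigl(\sum_{i=1}^{\ell}\frac1{i+1}\Bigr)^2 .
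$$

The same calculation for ordered pairs of disjoint cycles gives $\lambda^2$. Intersecting pairs contribute $o(1)$ by Lemma 2.2. Hence $\operatorname{Var}Y\to\lambda$, and Chebyshev's inequality gives $\Pr(Y=0)\le1/\lambda+o(1)$. Since $\lambda\to\infty$ with $\ell$, Theorem 1.1(c) follows.

## 5 Consequences and Related Models

**A certification consequence.** The NP-complete two-round problem of [6] can be decided without error on almost all inputs.

**Corollary 5.1.** *There is a randomized polynomial-time algorithm that either correctly reports that two rounds are impossible or gives no answer. On two independent uniform routing trees, it reports impossibility w.h.p.*

*Proof.* Order the children at random, and try every power of two $k_0\ge32$ with $k_m\le\log_2n$. At each resolution there are at most $n^2$ pairs of block families. The conclusions of Lemmas 4.2 and 4.3 can thus be checked in polynomial time. Report impossibility if both hold for some $k_0$. Section 4.4 is deterministic, so the report is correct. For every $\eta>0$, a suitable constant $k_0$ passes with probability at least $1-3\eta-o(1)$. ∎

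**Earlier bounds.** The table compares our theorem with the closest bounds on the number of rounds.

| Instances | Safety condition | Rounds |
|---|---|---|
| Any trees [8] | Strong | At most the depth of the new tree |
| Worst-case paths [7, 9] | Strong | $\Theta(n)$ |
| Any paths [7, 9] | Relaxed | $O(\log n)$ |
| Uniform trees (here) | Strong | Between $3$ and $C$ w.h.p. |
| Random paths (here) | Strong | Between $4$ and $C$ w.h.p. |

**Strong and relaxed loop freedom.** Ludwig, Marcinkowski and Schmid [9] avoid linear schedules by tolerating loops that the source cannot reach. Their algorithm first installs shortcuts and then updates the bypassed routers. Our anchors play a related role, but we must also prevent loops among the bypassed routers. Every strongly loop-free schedule satisfies the relaxed condition, so our upper bound holds in that model too. Räcke, Schmid and Vintan [11] give exact and heuristic algorithms for individual path instances.

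**Probabilistic tools.** Lemma 3.3 uses the branching-process exploration familiar from random digraphs [4]. Holding routers in reserve is a form of sprinkling. The choice of resolution in Section 4.4 is an increment argument of the kind behind Szemerédi's regularity lemma [5]. Pairs of independent random trees have also been studied for their common edges [3] and their largest common subtrees [2].

**Limitations.** The constant $C$ from our proof is far too large for practical use. We do not know whether three rounds suffice w.h.p. for uniform trees, or four for random paths. The upper bound assumes in-degrees $n^{o(1)}$ and independent placements. It does not cover correlated trees, such as two routings of one fixed sparse topology.
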